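\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\jj}{\mathrm j}
\newcommand{\one}{\mathbf 1}
\newcommand{\nn}{\mathbf n}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Sampling on Irregular Cartesian Grids: Sharp Density Conditions for Planar Convex Spectra and Complete Interpolation for Hexagons}
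\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We obtain sharp conditions for the stable recovery of bandlimited signals with non-separable spectra from values and mixed derivatives on irregular Cartesian grids. The nodes are separated, and the derivative orders are consecutive and bounded. For every convex spectrum in the plane, all grids whose Beurling densities along the two axes exceed given numbers are stable if and only if all uniform rectangular lattices with such densities are stable. An iteration then recovers the signal exactly in finitely many steps. This equivalence fails in dimension four. For Voronoi cells of the first kind in any dimension, with the grid axes adapted to the cell, density greater than one on each axis is sufficient and density at least one is necessary. For periodic multichannel schemes the latter condition is also sufficient, whatever the shifts. For function values at the critical rate, we characterize the adapted Cartesian grids that are complete interpolating for a hexagonal cell: both factors must be complete interpolating, and the product of their Pavlov weights must satisfy a Muckenhoupt condition in a third direction. The analogous conditions are proved sufficient for permutohedral cells in every dimension. For these cells, axis-wise jitter of sizes $\eta_1,\dots,\eta_d$ always preserves complete interpolation if and only if $\eta_1+\dots+\eta_d<1/4$.
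\end{abstract}

\begin{IEEEkeywords}
Beurling density, Cartesian grids, complete interpolating sequences, derivative sampling, iterative reconstruction, Muckenhoupt weights, shift-invariant spaces.
\end{IEEEkeywords}

\section{Introduction}

Irregular sampling of univariate signals bandlimited to an interval is governed by two classical theorems. Beurling's theorem \cite{Beurling} says that every separated set whose lower density exceeds the Nyquist rate allows stable recovery. Pavlov's theorem \cite{Pavlov,HNP,LS} describes, by a Muckenhoupt condition, the sets that allow stable recovery with no redundancy. It contains Kadec's $1/4$ theorem \cite{Kadec} on sampling jitter. Gr\"ochenig, Romero, and St\"ockler \cite{GRS} proved density theorems of Beurling's type for derivative samples in several univariate shift-invariant spaces.

In several variables, uniform sampling is described by the aliasing condition of Petersen and Middleton \cite{PM}, and Landau's density bound \cite{Landau} is necessary for all sampling sets. Density alone is not sufficient, and no general characterization is known; see \cite{Persico} for a recent account. The sharp sufficient conditions for convex spectra in \cite{Beurling,OU} restrict the size of the holes in the set. More is known for special configurations. Unnikrishnan and Vetterli \cite{UV} treated unions of equally spaced lines. Lee, Pfander, and Walnut \cite{LPW} used product sets for certain parallelepipeds. Romero, Ulanovskii, and Zlotnikov \cite{RUZ} studied rotated product sets for the separable Gaussian generator.

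Sampling without redundancy is equivalent to the Riesz basis property of exponentials on the spectrum. Lyubarskii and Rashkovskii \cite{LR} constructed such bases for a class of symmetric polygons, and Debernardi and Lev \cite{DL} did so for all zonotopes. These works construct particular sets of nodes. They do not decide whether a given irregular grid has the basis property.

The present paper starts from the work of Ghosh, Mulleti, and Seelamantula \cite{GMS} on mixed-derivative sampling on Cartesian grids with non-separable generators. For periodic grids they reduce stability to singular-value bounds on a polyphase matrix, which they check numerically in their non-separable examples. For irregular planar grids they prove that an interpolation--projection iteration contracts when the gaps are small enough. We ask what the exact conditions are, and answer this for bandlimited models. The difficulty is that the variables cannot be treated one after the other: for a regular hexagonal spectrum, that argument needs $4/3$ times the Landau rate.

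Our approach makes the reconstruction error triangular in frequency, so that it need not be small. The sample weights come from Beurling's balayage \cite{Beurling}, applied to a one-sided band. The resulting triangularity is an analytic relative of Alon's Combinatorial Nullstellensatz \cite{Alon} and of exceptional sequences of line bundles on products of projective spaces \cite{AA}. At the critical rate we use Riesz projections conjugated by generating functions, a device from the univariate theory \cite{HNP}.

We prove the following results.
\begin{enumerate}
\item[(i)] For every convex body in the plane, uniform lattices are the worst Cartesian grids. This gives the exact region of densities that guarantee stability (Theorem \ref{thm:plane}).
\item[(ii)] For Voronoi cells of the first kind in any dimension, Beurling's theorem holds axis by axis at the Landau rate, for grids adapted to the cell. Periodic schemes are stable exactly when a count of samples holds on each axis (Theorem \ref{thm:cell}).
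\item[(iii)] For hexagonal cells, we characterize all adapted Cartesian grids that are complete interpolating (Theorem \ref{thm:hex}). The sufficiency part holds for permutohedral cells in every dimension (Theorem \ref{thm:suff}).
\item[(iv)] For the same cells, we find the exact tolerance to axis-wise jitter (Theorem \ref{thm:kadec}).
\end{enumerate}
Result (i) is false in dimension four, and we do not settle it in dimension three. We do not prove the necessity part of (iii) for $d\ge3$. For non-bandlimited generators we obtain only the asymptotic statement in Example \ref{ex:gauss}.

Section II fixes the model. Section III proves (i) and (ii), Section IV proves (iii) and (iv), and Section V concludes.

\section{Preliminaries and Sampling Model}

\subsection{Notation and basic spaces}
We write $\widehat f(\omega)=\int f(t)e^{-2\pi\jj\omega\cdot t}\,dt$ and $e_\omega(t)=e^{2\pi\jj\omega\cdot t}$. The spectrum $\spec f$ of a tempered distribution is the support of $\widehat f$. For a closed set $E\subset\R^d$ and a weight $W$, let
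$$PW_E(W)=\{f\in L^2(W):\ \spec f\subset E\},\qquad PW_E=PW_E(1).$$
The Fourier multiplier with symbol $\chi_E$ is $\cP_E$. A convex body is a compact convex set with nonempty interior. For $S\subset\{1,\dots,d\}$, the vector $\one_S$ is the indicator of $S$. Vectors are ordered componentwise, and $\lesssim$ denotes an inequality up to a constant.

Let $\langle w\rangle_I$ be the mean of $w$ over an interval $I$. A weight on $\R$ is in $A_2$ if $\sup_I\langle w\rangle_I\langle w^{-1}\rangle_I<\infty$. For a weight $W$ on $\R^d$ and a vector $\nn\ne0$, we write $W\in A_2(\nn)$ if the weights $s\mapsto W(t+s\nn)$ are in $A_2$ uniformly in $t\in\R^d$.

\subsection{Shift-invariant spaces of Voronoi cells}
Consider a positive definite quadratic form
\begin{equation}\label{eq:Q}
Q(\omega)=\sum_{0\le i<k\le d}c_{ik}(\omega_i-\omega_k)^2,\qquad \omega_0=0,\quad c_{ik}=c_{ki}\ge0,
\end{equation}
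and its Voronoi cell
$$\Omega_Q=\{\omega:\ Q(\omega)\le Q(\omega+k)\text{ for all }k\in\Z^d\}.$$
Such cells are said to be of the first kind. For $d\le3$, the Voronoi cell of every lattice has this form in a suitable lattice basis \cite{CS}. A grid is \emph{adapted} to the cell if it is Cartesian in these coordinates, as we always assume. We call the cell \emph{permutohedral} if all $c_{ik}>0$. It is then a hexagon for $d=2$ and a truncated octahedron for $d=3$.

The cell tiles by $\Z^d$. Hence $PW_{\Omega_Q}$ is the principal shift-invariant space $V_d(\phi)=\overline{\operatorname{span}}\{\phi(\cdot-k):k\in\Z^d\}$ with $\widehat\phi=\chi_{\Omega_Q}$, and its Landau rate is one.

For $S\subset\{1,\dots,d\}$ put $q_S=Q(\one_S)$ and
$$\ell_S(\omega)=\tfrac12\big(Q(\omega+\one_S)-Q(\omega)\big)=\nn_S\cdot\omega+\tfrac12q_S.$$
The vector $\nn_S$ depends linearly on $\one_S$, and $\nn_S\cdot\one_S=q_S$. Its entries are
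\begin{equation}\label{eq:signs}
(\nn_S)_i=\sum_{k\in\{0,\dots,d\}\setminus S}c_{ik}\ge0\quad(i\in S),\qquad
(\nn_S)_i=-\sum_{k\in S}c_{ik}\le0\quad(i\notin S).
\end{equation}
By \cite{CS}, $\Omega_Q=\{0\le\ell_S\le q_S\text{ for all }S\}$. The signs in \eqref{eq:signs} give the implication
\begin{equation}\label{eq:key}
v_i\le u_i-1\ \ (i\in S),\quad v_i\ge u_i\ \ (i\notin S)\quad\Longrightarrow\quad \ell_S(v)\le\ell_S(u)-q_S.
\end{equation}

\subsection{The Cartesian sampling problem}
A \emph{grid} consists of separated sets $X_1,\dots,X_d\subset\R$ and bounded functions $M_i:X_i\to\{1,2,\dots\}$. With $\Lambda=X_1\times\dots\times X_d$, the measurements are
$$\cS f=\{\mathcal D^\alpha f(x):\ x\in\Lambda,\ 0\le\alpha_i<M_i(x_i)\}.$$
The map $\cS$ is bounded from the Sobolev space $H^s$ to $\ell^2$ for large $s$, and hence on $PW_E$ for compact $E$. The grid is \emph{stable} for a space if $\|\cS f\|_{\ell^2}\asymp\|f\|$ on that space. It is \emph{complete interpolating} if all $M_i\equiv1$ and $\cS$ is an isomorphism onto $\ell^2(\Lambda)$. The density along the $i$-th axis is
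$$D_i=\liminf_{r\to\infty}\ \inf_{t\in\R}\ \frac1r\sum_{x\in X_i\cap[t,t+r]}M_i(x).$$
We use two univariate theorems.

\begin{thm}[{\cite{Beurling}, \cite[Theorem 1.3]{GRS}}]\label{thm:B}
Let $d=1$ and let $I$ be a compact interval. If $D_1>|I|$, the grid is stable for $PW_I$. If it is stable for $PW_I$, then $D_1\ge|I|$.
\end{thm}

\begin{thm}[\cite{Pavlov,HNP,LS}]\label{thm:P}
A set $X\subset\R$ is complete interpolating for an interval of length one if and only if it is separated, the product
$$F(z)=\lim_{r\to\infty}\prod_{x\in X,\ |x|<r}(1-z/x)$$
defines an entire function of exponential type $\pi$, and $w(t)=|F(t+\jj)|^2$ is in $A_2$. The factor for $x=0$ is read as $z$.
\end{thm}
We call $w$ the \emph{Pavlov weight} of $X$.

\section{Sharp Density Conditions and Finite Reconstruction}

\subsection{One-sided quadrature}
\begin{lem}\label{lem:quad}
Let $0<a<D_i$. There exist $\varepsilon>0$ and a distribution
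$$\mu_i=\sum_{x\in X_i}\sum_{k<M_i(x)}\mu_{x,k}\,\delta_x^{(k)}$$
with bounded coefficients such that $\widehat\mu_i=\delta_0$ on $(-a,\varepsilon)$. If $(X_i,M_i)$ is periodic, one can take $a=D_i$ and $\mu_i$ periodic.
\end{lem}
\begin{proof}
Let $\cS$ be the sampling map of $(X_i,M_i)$, and choose $\varepsilon$ with $a+3\varepsilon<D_i$. Take a Schwartz function $\psi$ with $\psi(0)=1$ and spectrum in $[-\varepsilon,\varepsilon]$. For a Schwartz function $g$ with spectrum in $[-\varepsilon,a]$, Theorem \ref{thm:B} gives
$$|g(t)|\lesssim\|g\,\psi(\cdot-t)\|\lesssim\|\cS(g\,\psi(\cdot-t))\|_{\ell^1}.$$
By the Leibniz rule and integration in $t$, we get $\|g\|_{L^1}\lesssim\|\cS g\|_{\ell^1}$. The Hahn--Banach theorem yields bounded coefficients with $\langle\mu_i,g\rangle=\int g$ for all such $g$. This is the first claim.

Suppose there are $N$ samples in each period $P$. They determine any polynomial of degree less than $N$ in $e^{2\pi\jj t/P}$. So some $P$-periodic $\mu_i$ has Fourier coefficients $1,0,\dots,0$ at the frequencies $0,-1/P,\dots,-(N-1)/P$. Then $\widehat\mu_i=\delta_0$ on $(-N/P,1/P)$.
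\end{proof}

\subsection{Approximation operator}
Let $\Omega$ be a convex body. Apply Lemma \ref{lem:quad} on each axis with parameters $b_i$ and a common $\varepsilon$, and put $\mu=\mu_1\otimes\dots\otimes\mu_d$. Then $\widehat\mu-\delta_0$ is supported in the closed set
$$\Sigma=\prod_{i=1}^d\big((-\infty,-b_i]\cup\{0\}\cup[\varepsilon,\infty)\big)\setminus\{0\}.$$
For $f\in PW_\Omega$, the distribution $f\mu$ is computed from $\cS f$, and its norm in $H^{-s}$ is $\lesssim\|\cS f\|_{\ell^2}$. Thus
$$\cA f=\cP_\Omega(f\mu)\qquad\text{satisfies}\qquad\|\cA f\|\lesssim\|\cS f\|_{\ell^2}.$$
We use the iteration of \cite{GMS}, with these weights in place of Hermite interpolation:
\begin{equation}\label{eq:iter}
f_0=\cA f,\qquad f_{\nu+1}=f_\nu+\cA(f-f_\nu).
\end{equation}
We say that it \emph{terminates} if there is a $\nu$, independent of $f$, with $f_\nu=f$.

\begin{lem}\label{lem:nil}
Suppose that a linear function $\ell$ satisfies $\ell\ge1$ on $\Sigma\cap(\Omega-\Omega)$. Then \eqref{eq:iter} terminates and the grid is stable for $PW_\Omega$. If $\mu$ is periodic, it suffices that $\ell\ge1$ on $\Sigma\cap\intr(\Omega-\Omega)$.
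\end{lem}
\begin{proof}
The function $(I-\cA)f=-\cP_\Omega(f(\mu-1))$ has spectrum in $(\spec f+\Sigma)\cap\Omega$. Each application of $I-\cA$ therefore raises the minimum of $\ell$ on the spectrum by at least one. Hence $(I-\cA)^n=0$ for $n>\max_\Omega\ell-\min_\Omega\ell$. The claims follow from
$$f-f_\nu=(I-\cA)^{\nu+1}f,\qquad f=\sum_{\nu<n}(I-\cA)^\nu\cA f.$$
If $\mu$ is periodic, $\widehat\mu$ is a sum of point masses on a lattice. A mass at $v\notin\intr(\Omega-\Omega)$ contributes nothing, because $\Omega\cap(\Omega+v)$ is a null set.
\end{proof}

\subsection{Density theorems}
For $a\in(0,\infty)^d$ define
$$\mathcal N_a=\{v\in\R^d:\ \text{for every }i,\ v_i=0\text{ or }|v_i|\ge a_i\}.$$

\begin{thm}[\bf Convex spectra in the plane]\label{thm:plane}
Let $\Omega\subset\R^2$ be a convex body and $a_1,a_2>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] Every grid with $D_1>a_1$ and $D_2>a_2$ is stable for $PW_\Omega$.
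\item[(b)] Function values on $b_1^{-1}\Z\times b_2^{-1}\Z$ are stable for $PW_\Omega$ whenever $b_1>a_1$ and $b_2>a_2$.
\item[(c)] $\mathcal N_a\cap\intr(\Omega-\Omega)=\{0\}$.
\end{enumerate}
In this case every grid in (a) carries weights for which \eqref{eq:iter} terminates.
\end{thm}
\begin{proof}
Clearly (a) implies (b). Suppose (c) fails at $v\ne0$. After enlarging $v$ slightly, each $v_i$ is zero or satisfies $|v_i|>a_i$. Put $b_i=|v_i|$ when $v_i\ne0$, and take any $b_i>a_i$ otherwise. For $0\ne g\in PW_{\Omega\cap(\Omega-v)}$, the function $(1-e_v)g\in PW_\Omega$ vanishes on the lattice. So (b) implies (c).

Assume (c), and choose $a_i<b_i<D_i$. Shrinking a vector slightly shows that $\mathcal N_b\cap(\Omega-\Omega)=\{0\}$. Consequently $0<|v_2|<b_2$ on the convex set
$$C=\{v\in\Omega-\Omega:\ v_1\le-b_1\},$$
and $v_2$ has constant sign there. Reflecting the second coordinate of both the grid and the spectrum if necessary, we may assume that $-b_2<v_2<0$ on $C$. Then $C\cap\Sigma=\emptyset$. So each $v\in\Sigma\cap(\Omega-\Omega)$ has $v_1\ge\varepsilon$ or $v_1=0$. If $v_1=0$, then $|v_2|<b_2$, which forces $v_2\ge\varepsilon$. Lemma \ref{lem:nil} applies with $\ell(v)=cv_1+v_2/\varepsilon$ and $c$ large.
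\end{proof}

\begin{thm}[\bf Voronoi cells of the first kind]\label{thm:cell}
Let $d\ge1$ and let $Q$ be as in \eqref{eq:Q}.
\begin{enumerate}
\item[(a)] If all $D_i>1$, the grid is stable for $PW_{\Omega_Q}$.
\item[(b)] If the grid is stable for $PW_{\Omega_Q}$, then all $D_i\ge1$.
\item[(c)] If every $(X_i,M_i)$ is periodic and all $D_i\ge1$, the grid is stable for $PW_{\Omega_Q}$.
\end{enumerate}
In (a) and (c) there are weights for which \eqref{eq:iter} terminates.
\end{thm}
\begin{proof}
Take $1<b_i<D_i$ in (a) and $b_i=D_i$ in (c). If $v\in\Sigma$ and $S=\{i:v_i<0\}$ is nonempty, then \eqref{eq:signs} gives $\nn_S\cdot v\le-q_S\min_ib_i$. On the other hand, $|\nn_S\cdot v|\le q_S$ on $\Omega_Q-\Omega_Q$, with strict inequality in the interior. So every $v$ that occurs in Lemma \ref{lem:nil} satisfies $v\ge0$, and we take $\ell(v)=(v_1+\dots+v_d)/\varepsilon$.

For (b), note that $|(\nn_S)_i|\le q_S$ for all $S$, so $\pm\frac12\one_{\{i\}}\in\Omega_Q$. For each $\theta<1$, the cell therefore contains a box whose $i$-th side has length $\theta$. Testing on product functions shows that $(X_i,M_i)$ is stable for an interval of length $\theta$. Theorem \ref{thm:B} gives $D_i\ge\theta$.
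\end{proof}

\begin{rem}
Consider the periodic scheme of \cite{GMS} with period $P_i$, with $K_i$ distinct shifts, and with derivative orders $0,\dots,M_i-1$ on the $i$-th axis. Then $D_i=K_iM_i/P_i$. For $\widehat\phi=\chi_{\Omega_Q}$, the scheme is stable if and only if $K_iM_i\ge P_i$ for every $i$. This holds for every choice of shifts and includes critical sampling.
\end{rem}

\subsection{Illustrative Examples}
\begin{example}[\bf A disc and a skew grid]
For the ellipse $\omega_1^2-2\rho\omega_1\omega_2+\omega_2^2\le\frac14$, condition (c) of Theorem \ref{thm:plane} holds with $a=(1,1)$ exactly when $|\rho|\le\frac12$. Indeed, $v_1^2+v_2^2-|v_1v_2|\ge1$ on $\mathcal N_a\setminus\{0\}$, and the vectors $(1,\pm1)$ give the converse. Now change variables, so that the spectrum is a disc of diameter one and the nodes are the crossings of two separated families of parallel lines at angle $\arccos\rho$. Density greater than one in each family guarantees stability if and only if the angle lies in $[60^\circ,120^\circ]$.
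\end{example}

\begin{example}[\bf Failure in dimension four]
Let $u=(2,1,1,0)$, $v=(-1,2,0,1)$, and $\Omega_0=[0,1]u+[0,1]v$. If $su+tv\in\mathcal N_{(2,2,1,1)}$ with $|s|,|t|\le1$, the last two coordinates force $s,t\in\{0,\pm1\}$. Each of $u$, $v$, $u\pm v$ has an entry $\pm1$ in its first two coordinates, so $s=t=0$. By compactness, $\mathcal N_a\cap(\Omega-\Omega)=\{0\}$ for a small convex neighborhood $\Omega$ of $\Omega_0$ and for $a$ slightly below $(2,2,1,1)$. All rectangular lattices with densities above $a$ are then free of aliasing, and so are stable.

Now take $X_1=X_2=\Z+\{\pm\frac13\}$ and $X_3=X_4=\Z$, with densities $(2,2,1,1)$. On this grid $u\cdot x\equiv x_2-x_1$ and $v\cdot x\equiv-x_1-x_2$ modulo one, and one of these is an integer. For $g$ with spectrum near zero, $(1-e_u)(1-e_v)g\in PW_\Omega$ vanishes on the grid.
\end{example}

\begin{example}[\bf Wide non-separable Gaussians]\label{ex:gauss}
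Let $\widehat\phi_\sigma=e^{-\sigma Q}$ with $Q$ as in \eqref{eq:Q}. A grid with all $D_i>1$ is stable for $V_d(\phi_\sigma)$ once $\sigma$ exceeds a threshold depending on $Q$ and the grid. To see this, dilate Theorem \ref{thm:cell} to get stability for $PW_E$, where $E=\theta\Omega_Q$ and $\theta>1$. If $\omega\in\Omega_Q$, $k\in\Z^d$, and $\omega+k\notin E$, then $Q(\omega+k)-Q(\omega)\ge c(1+|k|^2)$ with $c>0$. This follows from compactness for bounded $k$ and from quadratic growth for large $k$. Hence
$$|\widehat f(\omega+k)|\le e^{-\sigma c(1+|k|^2)}|\widehat f(\omega)|,\qquad f\in V_d(\phi_\sigma).$$
So $\|f-\cP_Ef\|_{H^s}\le o(1)\|f\|$ as $\sigma\to\infty$, and the sampling inequality passes from $\cP_Ef$ to $f$.
\end{example}

\section{Complete Interpolation at the Critical Rate}

In this section $d\ge2$, the cell $\Omega=\Omega_Q$ is permutohedral, and all $M_i\equiv1$. When the sets $X_i$ are complete interpolating for a unit interval, with Pavlov weights $w_i$, we put
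$$w_S(t)=\prod_{i\in S}w_i(t_i),\qquad t\in\R^d.$$
Separation implies that $(\log w_i)''$ is bounded. The $A_2$ condition on unit intervals then bounds $(\log w_i)'$. On long intervals it gives
\begin{equation}\label{eq:mod}
w_i(t+s)\lesssim(1+|s|)^2\,w_i(t).
\end{equation}
Thus $L^2(w_S)$ consists of tempered distributions, and translations and convolutions with Schwartz functions are bounded on it.

\subsection{Weighted half-space projections}
The first lemma is a local, directional form of the Hunt--Muckenhoupt--Wheeden theorem \cite{HMW}, which states that the Hilbert transform is bounded on $L^2(w)$ exactly when $w\in A_2$, with norm controlled by the $A_2$ constant.

\begin{lem}\label{lem:half}
Let $W=w_S$ and let $\lambda$ be an affine function with gradient $\nn\ne0$.
\begin{enumerate}
\item[(a)] If $W\in A_2(\nn)$, then $\cP_{\{\lambda\ge0\}}$ extends to a bounded projection on $L^2(W)$ that does not enlarge spectra. Its range is $PW_{\{\lambda\ge0\}}(W)$ and its kernel is $PW_{\{\lambda\le0\}}(W)$.
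\item[(b)] Let $B$ be a convex body whose interior meets $\{\lambda=0\}$. If
$$PW_B(W)=PW_{B\cap\{\lambda\ge0\}}(W)\oplus PW_{B\cap\{\lambda\le0\}}(W)$$
as a direct sum, then $W\in A_2(\nn)$.
\end{enumerate}
\end{lem}
\begin{proof}
After a modulation and a rotation we may assume that $\lambda(\omega)=\omega_1$, and in (b) that $0\in\intr B$. Write $t=(s,y)$ with $s\in\R$.

(a) Boundedness follows from \cite{HMW} on each line. The extension commutes with Schwartz convolutions, so it does not enlarge spectra. By density, it splits each function into parts with spectra in the two closed half-spaces. This splitting is unique. Indeed, a function with spectrum in $\{\omega_1=0\}$ is a polynomial in $s$, and an $A_2$ weight is not integrable.

(b) The projection $\Pi$ onto the first summand is bounded and commutes with translations. Take $g(t)=\prod_i\kappa(t_i)$, where $\widehat\kappa\ge0$ is smooth, equals one near zero, and has support so small that $\spec g\subset B$. The functions $k=\Pi g$ and $\cP_{\{\omega_1\ge0\}}g$ differ by a function with spectrum in $\{\omega_1=0\}$. Hence $k(s,0)$ is a polynomial plus $c_0/s+O(s^{-2})$, with $c_0\ne0$. In particular, $k(s,0)\sim cs^p$ as $|s|\to\infty$, with $c\ne0$ and an integer $p\ge-1$.

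Fix $y$ and a long interval $I$. Put $v=W(\cdot,y)$, $I'=I\pm2|I|$, and
$$h=\int_Ig(\cdot-(s',y))\,v(s')^{-1}\,ds'.$$
By \eqref{eq:mod} and Young's inequality, $\|h\|_{L^2(W)}^2\lesssim\int_Iv^{-1}$. For $s\in I'$,
$$|\Pi h(s,y)|=\Big|\int_Ik(s-s',0)\,v(s')^{-1}\,ds'\Big|\gtrsim\langle v^{-1}\rangle_I.$$
Every $f\in PW_B(W)$ is its own convolution with a fixed Schwartz function, so \eqref{eq:mod} gives $\int|f(s,y)|^2v(s)\,ds\lesssim\|f\|_{L^2(W)}^2$. These three estimates yield $\langle v^{-1}\rangle_I\langle v\rangle_{I'}\lesssim1$, uniformly in $y$. Exchange $I$ and $I'$, multiply the two bounds, and use $\langle v\rangle_{I'}\langle v^{-1}\rangle_{I'}\ge1$. This gives the $A_2$ bound on long intervals, and \eqref{eq:mod} gives it on short ones.
\end{proof}

\subsection{An operator-valued polyphase representation}
Let $X$, $F$, and $w$ be as in Theorem \ref{thm:P}. The map $f\mapsto f(\cdot-\jj)$ is an automorphism of $PW_E$ for every compact $E$. We may therefore sample on $X-\jj$ in place of $X$, and we do so on every axis. This is the zero set of $\Phi(t)=e^{\pi\jj t}F(t+\jj)$. We have $|\Phi|^2=w$, and $\spec\Phi$ has convex hull $[0,1]$. For $s<s'$,
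\begin{equation}\label{eq:div}
\{f\in PW_{[s,s'+1]}:\ f=0\text{ on }X-\jj\}=\Phi\cdot PW_{[s,s']}(w).
\end{equation}
Indeed, $f/\Phi$ is entire of exponential type and lies in $L^2(w)$. Indicator diagrams add under multiplication in the Cartwright class \cite{Levin}, so the Paley--Wiener--Schwartz theorem places its spectrum in $[s,s']$. The reverse inclusion is immediate.

Fix $0<\epsilon<1$. For $g\in PW_{[0,\epsilon]}(w)$, define the two end pieces of $\Phi g$ by
$$\cU g=\cP_{[0,\epsilon]}(\Phi g),\qquad \cL g=-e_{-1}\,\cP_{[1,1+\epsilon]}(\Phi g).$$

\begin{lem}\label{lem:UL}
The maps $\cU,\cL:PW_{[0,\epsilon]}(w)\to PW_{[0,\epsilon]}$ are isomorphisms. For $0<s<\epsilon$, the maps $\cU^{\pm1}$ preserve the property of having spectrum in $[s,\epsilon]$, and $\cL^{\pm1}$ preserve that of having spectrum in $[0,s]$.
\end{lem}
\begin{proof}
Let $0\le s<\epsilon$ and $h\in PW_{[s,\epsilon]}$. There is a unique $h'\in PW_{[\epsilon,1+\epsilon]}$ such that $h+h'$ vanishes on $X-\jj$. By \eqref{eq:div}, this says that $\cU$ maps $PW_{[s,\epsilon]}(w)$ bijectively onto $PW_{[s,\epsilon]}$. For $\cL$, correct a function in $PW_{[1,1+s]}$ by one in $PW_{[0,1]}$.
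\end{proof}

Let $B=[0,\epsilon]^d$. The spaces $PW_B(w_T)$ are tensor products of the univariate ones. Let $\cU_i$ and $\cL_i$ act in the $i$-th variable, and put $\cK_i=\cU_i\cL_i^{-1}$. A subscript $S$ denotes the product over $i\in S$. Thus $\cU_S,\cL_S:PW_B(w_S)\to PW_B$, and $\cK_S$ is an automorphism of $PW_B$. Smooth frequency cutoffs in the other variables commute with $\cU_i$ and $\cL_i$. Hence Lemma \ref{lem:UL} gives
\begin{equation}\label{eq:rule}
\spec(\cU_i^{\pm1}g)\subset\spec g+[0,\infty)\one_{\{i\}},\qquad
\spec(\cL_i^{\pm1}g)\subset\spec g-[0,\infty)\one_{\{i\}}.
\end{equation}
The same holds if the sides of $B$ have different lengths.

Now take $\epsilon=1/N$ and $z=e_\epsilon$. A univariate bandlimited function is a Laurent polynomial $\sum z^kf_k$ with $f_k\in PW_{[0,\epsilon]}$. Multiplication by $\Phi$ is the case $\tau=1$ of
$$\Theta^\tau g=\cU g+\tau\sum_{0<k<N}z^k\mathcal C_kg-z^N\cL g,\qquad 0\le\tau\le1,$$
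where the $\mathcal C_k$ are bounded operators. Both extreme coefficients are invertible. So, for each $m\in\Z$, every Laurent polynomial $f$ has a unique remainder in the powers $z^m,\dots,z^{m+N-1}$, modulo sums of terms $z^k\Theta^\tau g$. Let $E_m^\tau f$ be the coefficient of $z^m$ in this remainder. Then
\begin{equation}\label{eq:E}
E_m^\tau(z^mh)=h,\qquad E_m^\tau(z^{m+l}h)=0\ \ (0<l<N),\qquad E_m^\tau(z^{m+N}h)=\cK h.
\end{equation}
Let $R^\tau f\in PW_{[0,1]}$ be the whole remainder for $m=0$.

We use the same symbols for the tensor products over the $d$ axes, now with $m\in\Z^d$. Each $E_m^\tau$ factors boundedly through $R^\tau$, and $R^\tau:PW_\Omega\to PW_{[0,1]^d}$ is norm continuous in $\tau$. The function $R^1f$ has the same samples as $f$, and $\Lambda$ is complete interpolating for the unit cube. Therefore $\Lambda$ is complete interpolating for $PW_\Omega$ if and only if $R^1$ is invertible on $PW_\Omega$.

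\subsection{Removal of aliasing}
In this subsection we assume that $w_S\in A_2(\nn_S)$ for all nonempty $S$. We abbreviate $PW_{B\cap E}$ to $[E]$ and $PW_{B\cap E}(w_T)$ to $[E]_T$.

Let $\emptyset=T_0\subsetneq T_1\subsetneq\dots\subsetneq T_r$, and let $\lambda_k$ be affine functions with gradients $\nn_{T_k}$, where $\lambda_0=0$. By Lemma \ref{lem:half}, the operators
$$\Pi_k=\cU_{T_k}\,\cP_{\{\lambda_k\ge0\}}\,\cU_{T_k}^{-1},\qquad \Pi=\Pi_1\Pi_2\cdots\Pi_r$$
are bounded on $PW_B$. For $r=0$ we put $\Pi=I$.

\begin{lem}\label{lem:proj}
\begin{enumerate}
\item[(a)] The operator $\Pi$ is a projection onto $[\lambda_k\ge0\text{ for all }k]$. Its kernel is $\sum_{k\ge1}\cK_{T_k}[\lambda_k\le0]$.
\item[(b)] Let $\rho$ be affine with gradient $\nn_T$, where $T\cap T_r=\emptyset$. Put $\cY_k=\cK_{T_k}[\lambda_k+\rho\le0]$ for $0\le k\le r$. Then $\Pi\cY_k\subset\cY_0$ and $(I-\Pi)\cY_k\subset\cY_1+\dots+\cY_r$.
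\end{enumerate}
\end{lem}
\begin{proof}
We begin with (b), allowing $\rho=0$ and $T=\emptyset$. By \eqref{eq:signs}, the function $\lambda_k+\rho$ is nondecreasing in the variables of $T_k$ and nonincreasing in those of $T_r\setminus T_k$. Apply \eqref{eq:rule} to $\cL_i$ in the former and to $\cU_i$ in the latter. This gives
$$\cY_k=\cU_{T_l}[\lambda_k+\rho\le0]_{T_l}\qquad\text{for every }l\ge k.$$
Half-space projections do not enlarge spectra, so for $l\ge1$,
\begin{equation}\label{eq:incl}
\Pi_l\cY_k\subset\cY_k\ \ (k\le l),\qquad \Pi_l\cY_l\subset\cY_0,\qquad (I-\Pi_l)\cY_0\subset\cY_l.
\end{equation}
Thus $\Pi_{l+1}\cdots\Pi_r$ maps $\cY_k$ into $\cY_k$ when $l\ge k$, and into $\cY_0$ when $l<k$. Part (b) follows from this and the identity
\begin{equation}\label{eq:tele}
I-\Pi=\sum_{l=1}^r(I-\Pi_l)\Pi_{l+1}\cdots\Pi_r.
\end{equation}

For (a), \eqref{eq:rule} shows that the range of $\Pi_k$ is $[\lambda_k\ge0]$. This space is preserved by $\Pi_l$ for $l<k$, since $T_l\subset T_k$. So $\Pi$ is a projection with the stated range. For $\rho=0$ and $k\ge1$ we have $\cY_k=\ker\Pi_k$. By \eqref{eq:incl}, $\Pi$ annihilates each of these spaces. By \eqref{eq:tele}, their sum contains $\ker\Pi$.
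\end{proof}

Nested sets arise from the geometry of the tiling. Suppose that distinct $k,k'\in\Z^d$ both minimize $Q(\omega+\cdot)$. Then $v=k'-k$ lies in $\Omega-\Omega$. Exchanging $k$ and $k'$ if necessary, $S=\{i:v_i>0\}$ is nonempty, and $\nn_S\cdot v\le q_S$. All signs in \eqref{eq:signs} are now strict, so this forces $v=\one_S$. The minimizers therefore form a chain
\begin{equation}\label{eq:chain}
Z=k_0+\{\one_{S_0},\dots,\one_{S_r}\},\qquad \emptyset=S_0\subsetneq\dots\subsetneq S_r.
\end{equation}
The inequalities
\begin{equation}\label{eq:local}
Q(\cdot+k)<Q(\cdot+k'),\qquad k\in Z,\quad k'\in\Z^d\setminus Z,
\end{equation}
hold on a neighborhood of $\omega$. By periodicity and the Lebesgue number lemma, we can fix $N$ so large that on each box $B_m=\epsilon m+B$ they hold for some chain $Z$ of the form \eqref{eq:chain}.

\begin{thm}[\bf Permutohedral cells]\label{thm:suff}
Suppose that each $X_i$ is complete interpolating for a unit interval and that $w_S\in A_2(\nn_S)$ for every nonempty $S\subset\{1,\dots,d\}$. Then $X_1\times\dots\times X_d$ is complete interpolating for $PW_\Omega$.
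\end{thm}
\begin{proof}
We show that every $R^\tau$ is bounded below on $PW_\Omega$ and that $R^0$ is onto. The semi-Fredholm index is constant along a norm continuous path, so $R^1$ is then invertible.

\emph{Step 1: the lower bound.} Write $f=\sum_mz^mf_m\in PW_\Omega$ with $f_m\in PW_B$, and fix a box $B_m$ that meets $\Omega$. By \eqref{eq:E},
$$E_m^\tau f=f_m+g_m+\sum_{S\ne\emptyset}h_S.$$
Here $g_m$ depends boundedly on the $f_{m'}$ with $m'\le m$ and $m'\ne m$. The term $h_S$ collects the contributions of the $f_{m+l}$ with $l_i\ge N$ for $i\in S$ and $l_i\le0$ for $i\notin S$.

Apply $\cK_S^{-1}$ to one such contribution. The resulting operator acts as the identity in each variable with $l_i\in\{0,N\}$. If $l_i>N$, every $v\in B_m$ and $u\in B_{m+l}$ satisfy $v_i\le u_i-1$. If $l_i<0$, they satisfy $v_i\ge u_i$. So every $v\in\spec(z^m\cK_S^{-1}h_S)$ is related to some $u\in\Omega$ as in \eqref{eq:key}, and $\ell_S(v)\le0$. In other words,
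$$h_S\in\cK_S[\ell_S(\epsilon m+\cdot)\le0].$$

Since $B_m$ meets $\Omega$, its chain $Z$ contains $0$. By \eqref{eq:local}, $\ell_S>0$ on $B_m$ unless $\one_S\in Z$. Thus $h_S=0$ except for nested sets $T_1\subsetneq\dots\subsetneq T_r$. Form $\Pi$ from these sets and the functions $\lambda_k=\ell_{T_k}(\epsilon m+\cdot)$. By Lemma \ref{lem:proj}(a), $\Pi$ fixes $f_m$ and annihilates every $h_S$. Hence
$$f_m=\Pi(E_m^\tau f-g_m).$$
Induction on $m_1+\dots+m_d$ over the finitely many boxes that meet $\Omega$ gives $\|f\|\lesssim\|R^\tau f\|$.

\emph{Step 2: surjectivity at $\tau=0$.} The relations are now $z_i^Nh\equiv\cK_ih$, so $R^0$ splits over the classes of $m$ modulo $N\Z^d$. In each class choose $m$ whose chain \eqref{eq:chain} has $k_0=0$. Put $\lambda_k=\ell_{S_k}(\epsilon m+\cdot)$ and
$$C_k=\{\lambda_k\le\lambda_i\text{ for all }0\le i\le r\}.$$
The part of $f\in PW_\Omega$ in this class is $\sum_kz^{m+N\one_{S_k}}\varphi_k$, with arbitrary $\varphi_k\in[C_k]$. It therefore suffices to prove
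\begin{equation}\label{eq:onto}
PW_B=\sum_{k=0}^r\cK_{S_k}[C_k].
\end{equation}
Define
$$\mathcal M_p=\bigcap_{i<p}\ \sum_{k=p}^r\cK_{S_k}[\lambda_k\le\lambda_i],$$
so that $\mathcal M_0=PW_B$ and $\mathcal M_{r+1}=\{0\}$. Let $p\le r$ and $\cK_{S_p}h\in\mathcal M_p$. Form $\Pi$ from the sets $S_k\setminus S_p$ and the functions $\lambda_k-\lambda_p$, for $k\ge p$. For each $i\le p$ we then have
$$\Pi h\in[\lambda_p\le\lambda_i],\qquad \cK_{S_p}(I-\Pi)h\in\sum_{k>p}\cK_{S_k}[\lambda_k\le\lambda_i].$$
For $i<p$ this is Lemma \ref{lem:proj}(b) with $\rho=\lambda_p-\lambda_i$, and for $i=p$ it is Lemma \ref{lem:proj}(a). Part (a) also gives $\Pi h\in[\lambda_p\le\lambda_k]$ for $k>p$. Hence
$$\mathcal M_p\subset\cK_{S_p}[C_p]+\mathcal M_{p+1},$$
and \eqref{eq:onto} follows.
\end{proof}

\begin{rem}
The directional conditions hold automatically when all $w_i\asymp1$. So any product of separated real zero sets of sine-type functions of type $\pi$ is complete interpolating for every permutohedral cell.
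\end{rem}

\subsection{Characterization for the hexagon}
Write $\nn=\nn_{\{1,\dots,d\}}$, a vector with positive entries. The next lemma gives an obstruction to interpolation.

\begin{lem}\label{lem:obs}
For each $i$, let $\mu_i$ be a nonzero measure on a separated set $X_i$, with bounded masses and with $\widehat\mu_i=0$ on $(0,1)$. Suppose that for some $p$,
\begin{equation}\label{eq:obs}
\sum_{x\in\Lambda}\big(1+\dist(x,\R\nn)\big)^{-p}\prod_i|\mu_i(\{x_i\})|^2<\infty.
\end{equation}
Then $\Lambda$ carries a nonzero measure $c$ with square-summable masses and $\widehat c=0$ a.e.\ on $\Omega$. In particular, $\Lambda$ is not complete interpolating.
\end{lem}
\begin{proof}
Let $\widehat g$ be a smooth density on a small piece of the facet $\Omega\cap\{\ell_{\{1,\dots,d\}}=0\}$. Then $g$ decays rapidly with the distance from $\R\nn$. After translating $g$, the measure $c=g\cdot(\mu_1\otimes\dots\otimes\mu_d)$ is nonzero. Its masses are square summable by \eqref{eq:obs}.

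For each $u\in\spec c$ there is a point $v$ of the facet such that, for every $i$, either $u_i\le v_i$ or $u_i\ge v_i+1$. Let $S$ be the set of indices of the second kind. If $S=\emptyset$, then $\ell_{\{1,\dots,d\}}(u)\le0$. Otherwise $\ell_S(u)\ge q_S$ by \eqref{eq:key}. In both cases $u\notin\intr\Omega$. Since $\Omega=-\Omega$, the measure $c$ annihilates $PW_\Omega$.
\end{proof}

\begin{thm}[\bf Complete interpolation for hexagons]\label{thm:hex}
Let $d=2$ and $c_{01},c_{02},c_{12}>0$. For $X_1,X_2\subset\R$, the set $X_1\times X_2$ is complete interpolating for $PW_{\Omega_Q}$ if and only if
\begin{enumerate}
\item[(a)] $X_1$ and $X_2$ are complete interpolating for a unit interval, and
\item[(b)] the weights $s\mapsto w_1(t_1+c_{01}s)\,w_2(t_2+c_{02}s)$ are in $A_2$ uniformly in $(t_1,t_2)\in\R^2$.
\end{enumerate}
\end{thm}
\begin{proof}
Here $\nn=(c_{01},c_{02})$, and $w_{\{i\}}\in A_2(\nn_{\{i\}})$ just means that $w_i\in A_2$. So sufficiency is Theorem \ref{thm:suff}.

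Conversely, let $X_1\times X_2$ be complete interpolating. Then it is separated. Translate $\Omega$ so that its edge $\{\ell_{\{1,2\}}=0\}$ joins $(0,\epsilon_2)$ to $(\epsilon_1,0)$, where $0<\epsilon_i<1$. The vertices are then
$$(0,\epsilon_2),\quad(\epsilon_1,0),\quad(1,\epsilon_2),\quad(1+\epsilon_1,1),\quad(1,1+\epsilon_2),\quad(\epsilon_1,1).$$
This edge cuts $B=[0,\epsilon_1]\times[0,\epsilon_2]$ into an upper triangle $\Delta^+$ and a lower triangle $\Delta^-$. Put $J_i=[\epsilon_i,1]$. The hexagon is the union of $\Delta^+$, of $\Delta^-+(1,1)$, and of the two overlapping parallelograms
$$\Omega_1=\Omega\cap(\R\times J_2),\qquad \Omega_2=\Omega\cap(J_1\times\R).$$
The horizontal sections of $\Omega_1$ and the vertical sections of $\Omega_2$ are unit intervals.

\emph{Step 1: each $X_i$ is stable for a unit interval.} Given $g\in PW_{[0,1]}$, define $f\in PW_{\Omega_1}$ by placing a translate of $\widehat g$ on each horizontal section. Then
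$$|J_2|\,\|g\|^2=\|f\|^2\lesssim\sum_{x\in X_1}\int|f(x,y)|^2\,dy=|J_2|\sum_{x\in X_1}|g(x)|^2.$$
The same argument applies to $X_2$.

\emph{Step 2: condition (a).} Suppose that $X_1$ is not complete interpolating. By Step 1 its sampling map has closed proper range. So $X_1$ carries a nonzero measure $\mu_1$ with square-summable masses and $\widehat\mu_1=0$ on $(0,1)$.

Since $D_2\ge1$, Lemma \ref{lem:quad} and a modulation give nonzero measures on $X_2$, with bounded masses, whose transforms vanish on $(0,1-1/n)$. Normalize the supremum of the masses to one, and translate so that the mass at the origin has modulus at least $1/2$. Along a subsequence, the translates of $X_2$ converge locally to a separated set $Y$. The measures converge to a nonzero measure $\mu_2$ on $Y$, with bounded masses and $\widehat\mu_2=0$ on $(0,1)$.

Finitely supported measures $c$ on $X_1\times X_2$ satisfy $\|c\|_{\ell^2}\lesssim\|\widehat c\|_{L^2(\Omega)}$. This inequality is preserved by translations of the set or of $\Omega$, and by local limits. So it holds on $X_1\times Y$, and it extends to all square-summable $c$. However, \eqref{eq:obs} holds on $X_1\times Y$ with $p=2$, as one sees by summing over $Y$ first. This contradicts Lemma \ref{lem:obs}. The case of $X_2$ is symmetric.

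\emph{Step 3: condition (b).} Sample on $X_i-\jj$ as before. Let $H_i=\ell^2(X_i)$, and let $H_i'\subset H_i$ be the closed subspace of samples of $PW_{J_i}$. Sampling in the first variable is an isomorphism on each horizontal section of $\Omega_1$, with uniform bounds. So the samples of $PW_{\Omega_1}$ form the space $H_1\otimes H_2'$. Likewise, those of $PW_{\Omega_2}$ form $H_1'\otimes H_2$. Sampling therefore induces an isomorphism
$$PW_{\Delta^+}\oplus PW_{\Delta^-+(1,1)}\longrightarrow(H_1/H_1')\otimes(H_2/H_2').$$
Identify $H_i/H_i'$ with $PW_{[0,\epsilon_i]}$. By the definitions of $\cU_i$ and $\cL_i$, the class of $e_1h$ is $\cK_ih$ for $h\in PW_{[0,\epsilon_i]}$. Hence
$$PW_B=PW_{\Delta^+}\oplus\cK_1\cK_2\,PW_{\Delta^-}.$$
Apply $(\cU_1\cU_2)^{-1}$ and use \eqref{eq:rule}. With $W=w_{\{1,2\}}$, we obtain
$$PW_B(W)=PW_{\Delta^+}(W)\oplus PW_{\Delta^-}(W).$$
Lemma \ref{lem:half}(b) gives $W\in A_2(\nn)$.
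\end{proof}

\subsection{Exact tolerance to sampling jitter}
\begin{thm}\label{thm:kadec}
Let $\Omega\subset\R^d$ be a permutohedral cell and $\eta_1,\dots,\eta_d\ge0$. All grids with
$$X_i=\{k+\delta_{i,k}:\ k\in\Z\},\qquad \delta_{i,k}\in[-\eta_i,\eta_i],$$
are complete interpolating for $PW_\Omega$ if and only if $\eta_1+\dots+\eta_d<1/4$.
\end{thm}
\begin{proof}
Let $\sum\eta_i<1/4$. Each $X_i$ is complete interpolating by Kadec's theorem. We estimate its weight as in \cite{HNP}. Put $G(s)=\log(1+s^2)$ and $\delta_i(s)=\delta_{i,\lfloor s\rfloor}$. Compare the product in Theorem \ref{thm:P} with that of $\sin\pi z$. Since $|G''(s)|\lesssim(1+s^2)^{-1}$, Taylor's formula gives
$$\log w_i(t)=-\int\delta_i(s)\big(G'(t-s)-G'(-s)\big)\,ds+O(1).$$
The function $G'$ is $2\pi$ times the conjugate Poisson kernel. Hence $\log w_i=u_i+\widetilde v_i$, where $u_i$ is bounded, $\|v_i\|_\infty\le2\pi\eta_i$, and the tilde denotes the conjugate function.

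Conjugation commutes with increasing affine changes of variable, up to additive constants. So on any line with direction $\nn_S$ we have $\log w_S=\mathrm{const}+u+\widetilde v$, where
$$\|u\|_\infty\le\sum_i\|u_i\|_\infty,\qquad \|v\|_\infty\le2\pi\sum_i\eta_i<\frac\pi2.$$
By the Helson--Szeg\H{o} theorem \cite{Garnett}, such a weight is in $A_2$, with a constant depending only on these two bounds. Theorem \ref{thm:suff} applies.

For the converse, take $X_i=\{0\}\cup\{\pm(k-\eta_i):k\ge1\}$ with $\eta_i<1/2$. Its generating function is
$$F_i(z)=\frac{z\,\Gamma(1-\eta_i)^2}{\Gamma(1-\eta_i+z)\,\Gamma(1-\eta_i-z)}.$$
Stirling's formula gives $|F_i'(x)|\asymp(1+|x|)^{2\eta_i}$ on $X_i$, and $|F_i(z)|\gtrsim e^{\pi|\operatorname{Im}z|}$ at a fixed distance from $X_i$. By the residue theorem, $\sum_x\psi(x)/F_i'(x)=0$ for Schwartz functions $\psi$ with spectrum in $(-\frac12,\frac12)$. So the measure with masses $e^{\pi\jj x}/F_i'(x)$ has a transform that vanishes on $(0,1)$.

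For large $p$, the sum in \eqref{eq:obs} is at most a constant times $\int(1+|s|)^{-4\sum\eta_i}\,ds$. By Lemma \ref{lem:obs}, the grid is not complete interpolating when $\sum\eta_i>1/4$. The sampling map is norm continuous under uniformly small displacements of the nodes, and invertibility is an open condition. So the grid also fails when $\sum\eta_i=1/4$. Any larger bounds admit such a grid.
\end{proof}

\begin{example}
The set $X=\{0\}\cup\{\pm(k-\frac15):k\ge1\}$ is complete interpolating for a unit interval, and so $X\times X$ is complete interpolating for the unit square. It fails for every hexagon $\Omega_Q$, however small $c_{12}>0$ is. Thus condition (b) of Theorem \ref{thm:hex} does not follow from (a). For equal axis-wise jitter, the exact threshold is $1/8$ for hexagons and $1/12$ for truncated octahedra.
\end{example}

\section{Conclusion}
One-sided quadrature weights make the aliasing of an irregular Cartesian grid triangular. This gives the exact density region for every planar convex spectrum, a density theorem at the Landau rate for Voronoi cells of the first kind, and reconstruction in finitely many steps. At the critical rate the axes interact through directional Muckenhoupt conditions. These characterize the adapted complete interpolating grids of a hexagon and yield the exact axis-wise jitter tolerance of every permutohedral cell. It remains open whether Theorem \ref{thm:plane} holds in dimension three, and whether the conditions of Theorem \ref{thm:suff} are necessary for $d\ge3$.

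\end{document}
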